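# Deep Feature Matching: Polylogarithmic Depth Prevents Environments from Colluding

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature matching methods for domain generalization seek a representation whose class-conditional covariance agrees across the training environments. When there are fewer environments than spurious dimensions $d_s$, such a representation can still contain spurious features: the environments can *collude*. Chen et al. (2021) prevent this by giving up end-to-end training and spending fresh environments on each layer. We ask whether gradient training finds the colluding solutions at all, and show that the answer depends on depth. We work in their smoothed covariance model and run gradient flow on the covariance matching penalty, end to end, in an orthogonally initialized linear network. For polynomially bounded parameters and $4\le E\le d_s$ environments, $O((\log d_s/\log E)^2)$ layers suffice to recover exactly the invariant features. We also construct instances on which $\Omega(\log d_s/\log E)$ layers are necessary. For $E=d_s^{\Omega(1)}$ our bounds agree up to a constant factor, including their dependence on the size of the adversarial bias.

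## 1 Introduction

A domain generalization algorithm receives labeled data from several environments and must predict well in new ones. One common strategy is to learn features whose distribution given the label does not vary with the environment. CORAL (Sun and Saenko, 2016), for example, penalizes differences between feature covariances.

Chen et al. (2021) gave a guarantee for this strategy in a Gaussian model with $d_s$ spurious dimensions, whose covariances are chosen adversarially and then randomly perturbed. Invariant Risk Minimization (Arjovsky et al., 2019) needs $\Omega(d_s)$ environments in such models (Rosenfeld et al., 2021). Matching all environments at once faces a similar obstacle, because a few covariance matrices can agree on a large spurious subspace. The Iterative Feature Matching (IFM) algorithm of Chen et al. avoids this collusion by building the featurizer one layer at a time. Each layer receives a fresh batch of environments and solves a nonconvex problem exactly, finding a largest subspace on which the batch agrees. After $O(\log d_s)$ rounds only the invariant features remain.

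This analysis ties depth to data, since each layer consumes new environments. It does not say what happens when one penalty is minimized over all layers by a gradient method. In a linear network the colluding featurizers are global minima at every depth. *Does gradient training reach them, and does depth help when it brings no new environments?*

We show that depth alone prevents collusion. With four environments and polynomially bounded parameters, gradient flow through $O(\log^2 d_s)$ layers converges to the invariant featurizer (Theorem 4.1). It needs no partition of the environments, no subspace optimization oracle, and no knowledge of the invariant dimension. More environments reduce the sufficient depth, down to a constant when $E=d_s^{\Omega(1)}$.

We also show that depth is necessary. On some instances a network with too few layers keeps about $2d_s/E$ spurious dimensions, and the resulting classifier errs on 99% of the test data (Theorem 4.2). At any fixed depth this can happen with as many as $d_s$ environments. Deeper networks solve the same instances with the same penalty.

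The mechanism is that a deep network keeps its spurious singular values within a bounded ratio of one another. The penalty can then vanish only if all of them vanish. We derive this from a dimension expansion property of smoothed covariances.

### 1.1 Additional related works

**Recovering invariant features.** Two environments suffice in this model if one computes the kernel of a covariance difference (Chen et al., 2021, Appendix C; Wang et al., 2022). That count is optimal. Our subject is the gradient dynamics of the matching penalty, which those works do not analyze. Xu et al. (2024) prove that large-step SGD across heterogeneous environments is biased toward an invariant solution in matrix sensing. Their mechanism is oscillation between environments, whereas our dynamics are deterministic.

**Deep linear networks.** We use the balancedness invariant of Arora et al. (2018) and Du et al. (2018), and singular value dynamics as in Arora et al. (2019). The last work shows that depth separates singular values growing from a small initialization. Here depth holds decaying singular values together.

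**Scaling and expansion.** Expansion is known to control the condition number of matrix scalings (Rudelson et al., 2016) and of a gradient flow for operator scaling (Kwok et al., 2019). These are the closest technical precedents. The latter assumes a spectral gap and a nearly balanced input, both of which adversarial biases can destroy. We use a quantitative form of dimension expansion instead (see Forbes and Guruswami, 2015, for the algebraic notion). Our potential adapts the hyperbolic cosine potential from load balancing (Peres et al., 2015).

## 2 Preliminaries

There are $E$ training environments, each with infinitely many samples. We write $n=d_s$ and $m=E-1$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator (or Euclidean) and Frobenius norms. For a tuple of matrices, $\|(H_e)\|_F^2=\sum_e\|H_e\|_F^2$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The letters $c,C$ denote positive absolute constants.

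Let $\mathrm{Cov}_e$ be the covariance of the input $X\in\mathbb R^d$ given the label in environment $e$. We use the covariance part of the CORAL penalty between adjacent environments, as in the experiments of Chen et al.:

$$\mathcal L(U)=\frac14\sum_{e=1}^{m}\big\|U(\mathrm{Cov}_{e+1}-\mathrm{Cov}_e)U^\top\big\|_F^2 .$$

## 3 Problem setup

We use the model of Chen et al. (2021). In training environment $e$ the label $Y$ is uniform on $\{\pm1\}$. Given $Y$, the invariant and spurious features are independent, with

$$Z_1\sim N(Y\mu_1,\Sigma_1)\in\mathbb R^r,\qquad Z_2\sim N(Y\mu_2^e,\Sigma_2^e)\in\mathbb R^{d_s},\qquad X=AZ_1+BZ_2 .$$

Here $\Sigma_1\succ0$, and we take $S=[A,B]\in\mathbb R^{d\times d}$ to be invertible. Let $\kappa$ be the condition number of $B$. Each training environment has a test counterpart in which $\mu_2^e$ is replaced by $-\mu_2^e$.

**Assumption 3.1 (Smoothed covariances).** $\Sigma_2^e=\overline{\Sigma_2^e}+G_eG_e^\top$. The biases $\overline{\Sigma_2^e}\succeq0$ are deterministic and satisfy $\|\overline{\Sigma_2^e}\|^2\le D$, where $D\ge1$. The $G_e\in\mathbb R^{d_s\times d_s}$ are independent with i.i.d. $N(0,1)$ entries.

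Let $\Pi$ be the projection onto $\mathrm{col}(B)^\perp$. We say that $U$ *recovers the invariant features* if $U^\top U=\Pi$. In that case $UX$ is an injective linear image of $Z_1$, so the best classifier on $UX$ is the optimal invariant predictor.

## 4 Main results

### 4.1 Deep feature matching algorithm

> **Algorithm 1: Deep Feature Matching (DFM) with depth $L$**
>
> 1. Initialize $W_1,\dots,W_L\in\mathbb R^{d\times d}$ at arbitrary orthogonal matrices. Write $U=W_L\cdots W_1$.
> 2. Run the gradient flow $\dot W_j=-\nabla_{W_j}\mathcal L(U)$ on all layers simultaneously. Let $U_\infty=\lim_{t\to\infty}U(t)$.
> 3. Return the linear classifier on $U_\infty X$ with the least average 0-1 training risk.

The limit exists by Lemma 5.1. As in IFM, the features are learned before the classifier is fitted.

**Theorem 4.1 (DFM upper bound).** *Under Assumption 3.1, suppose that $4\le E\le d_s$ and*

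$$L\ \ge\ C\,\frac{\log d_s\cdot\log(d_s\kappa D)}{\log^2E}.$$

*With probability $1-\exp(-\Omega(d_s))$, DFM recovers the invariant features and returns the optimal invariant predictor. On the same event, for all $t>0$,*

$$\|U(t)^\top U(t)-\Pi\|\le\frac{(d_s\kappa D)^{C\log d_s/\log E}}{\sigma_{\min}(B)^2\sqrt t}.$$

Section 5 outlines the proof. For polynomially bounded $\kappa$ and $D$, the theorem says that $\max\{4,d_s^{O(1/\sqrt L)}\}$ environments suffice at depth $L$.

### 4.2 Shallow networks still allow collusion

Call $(E,d_s)$ *admissible* if $E\ge5$ is odd and $k=2(d_s+1)/(E+1)-1$ is a positive integer. For each such $E$, the admissible $d_s$ form an arithmetic progression starting at $d_s=E$.

**Theorem 4.2 (Depth lower bound).** *Let $(E,d_s)$ be admissible, $L\ge1$, and $D\ge(d_sE^L)^C$. There is an instance of Assumption 3.1 with $S=I$ on which, with probability $1-\exp(-\Omega(d_s))$, DFM with depth $L$ behaves as follows.*

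1. *The featurizer $U_\infty$ has rank $r+k$.*
2. *The law of $(U_\infty X,Y)$ is the same in all training environments.*
3. *The returned classifier has error at least $0.99$ in every test environment.*

The proof is in Appendix A.4. The means in this instance do not vary, so adding a mean matching term to the penalty would not help.

Define the *critical depth* $L^*(d_s,E,D)$ as the least $L_0$ such that, for every $L\ge L_0$ and every instance with $\kappa\le D$, DFM recovers the invariant features with probability at least $1/2$. The two theorems immediately give the following.

**Corollary 4.3 (Critical depth).** *For admissible $(E,d_s)$ with $d_s\ge C$ and $D\ge d_s^C$,*

$$c\,\frac{\log D}{\log E}\ \le\ L^*\ \le\ C\,\frac{\log D}{\log E}\cdot\frac{\log d_s}{\log E}.$$

*In particular, $L^*=\Theta(\log D/\log d_s)$ when $E=d_s^{\Omega(1)}$.*

Depth plays no role at the two extremes of $E$.

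**Proposition 4.4.** *If $E=2$ or $E>d_s$, then almost surely DFM recovers the invariant features at every depth.*

The proof is in Appendix A.5. For $E=2$ the flow reduces to the known kernel computation, and for $E>d_s$ there are no colluding solutions. So at a fixed depth, matching more environments can turn success into failure. For odd $d_s$ and $D=d_s^{O(L)}$, failure can occur at $E=d_s$, the largest value possible.

## 5 Proof sketch for the main upper bound Theorem 4.1

We state three lemmas, proved in Appendix A, and deduce the theorem. Identify $\mathrm{col}(B)$ isometrically with $\mathbb R^n$, so that $B$ becomes an invertible $n\times n$ matrix. Put

$$\Delta_e=B(\Sigma_2^{e+1}-\Sigma_2^e)B^\top,\qquad \Phi(M)=\sum_{e=1}^m\Delta_eM\Delta_e .$$

The first lemma holds for arbitrary symmetric $\Delta_e$.

**Lemma 5.1 (Dynamics).** *The flow exists for all time and converges. On $\mathrm{col}(B)^\perp\oplus\mathrm{col}(B)$ we have $U^\top U=I_r\oplus M$, where $M=P^L$ and*

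$$\dot P=-M\Phi(M)-\Phi(M)M,\qquad P(0)=I. \tag{5.1}$$

*Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $P$, with suitably chosen orthonormal eigenvectors $v_i$. Set*

$$x_i=p_i^L,\qquad a_{ij}=\sum_e(v_i^\top\Delta_ev_j)^2,\qquad f=4\mathcal L(U)=\sum_{i,j}a_{ij}x_ix_j .$$

*Then:*

- *(a) $0<p_i\le1$, and $\dot p_i=-2\sum_ja_{ij}x_ix_j$ outside a discrete set of times;*
- *(b) $f(t)\le n/(2t)$;*
- *(c) $-\dot f\ge4Lf^2/\operatorname{tr}P$ and $-\dot f\ge4\|\Phi(M)M\|_F^2$.*

View the $a_{ij}$ as edge weights of a graph on the eigenvectors. By (a), an edge takes equal amounts from $p_i$ and $p_j$. For large $L$ the $p_i$ are comparable even when the $x_i$ are far apart, so the edge takes nearly equal amounts from $\log x_i$ and $\log x_j$. A set of directions can therefore survive only by exhausting a set of neighbors that is not much larger than itself. Expansion rules this out. Since the eigenvectors rotate, we need expansion in every basis.

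**Definition 5.2.** A tuple $(\Delta_e)$ is *$(\theta,\gamma)$-expanding* if $\sum_e\|\Pi_V\Delta_e\Pi_{V'}\|_F^2\ge\gamma$ for all subspaces $0\ne V\subseteq V'\subseteq\mathbb R^n$ with $\operatorname{codim}V'\le\theta\dim V$.

**Lemma 5.3 (Smoothed covariances expand).** *Let $4\le E\le n$, $\Lambda_e=\Sigma_2^{e+1}-\Sigma_2^e$ and $\beta=2\sqrt D+9n$. With probability at least $1-n^23^{-n}-2n\exp(-n/2)$, all $\|\Lambda_e\|\le\beta$ and the tuple $(\Lambda_e)$ is $(5m/12,\ c(n\beta)^{-10})$-expanding.*

The proof extends the covering argument of Chen et al. from single subspaces to nested pairs. The next lemma is the main step, and it is deterministic.

**Lemma 5.4 (Depth prevents collusion).** *Let $(\Delta_e)$ be $(\theta,\gamma)$-expanding with $\theta\ge5/4$ and $\gamma>0$, and let $\|\sum_e\Delta_e^2\|\le\Gamma$. Put $N=100\theta^2n$ and $R=25\theta n\Gamma/\gamma$. If*

$$L\ge64\,\frac{\log N\log R}{\log^2\theta},$$

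*then $\|M(t)\|\le R^{4\log N/\log\theta}(\Gamma t)^{-1/2}$ for all $t>0$.*

*Proof of Theorem 4.1.* Dividing $B$ by $\sigma_{\min}(B)$ rescales time by $\sigma_{\min}(B)^4$, so assume $\sigma_{\min}(B)=1$. If $O$ has orthonormal columns spanning $V$, then $B^\top O=\hat OT$, where $\hat O$ has orthonormal columns spanning $B^\top V$ and $\sigma_{\min}(T)\ge1$. Hence

$$\|\Pi_V\Delta_e\Pi_{V'}\|_F\ge\|\Pi_{B^\top V}\Lambda_e\Pi_{B^\top V'}\|_F ,$$

and $(\Delta_e)$ inherits the expansion in Lemma 5.3. Apply Lemma 5.4 with $\theta=5m/12$ and $\Gamma=m\kappa^4\beta^2\ge1$. We have $\log\theta\ge c\log E$, $\log N=O(\log n)$ and $\log R=O(\log(n\kappa D))$, which gives both claims. ∎

## 6 Conclusion

In the smoothed covariance model, depth can replace the fresh environments that IFM uses to prevent collusion, and logarithmic depth is necessary when $E$ is constant. Our bounds leave a gap of a factor $\log d_s/\log E$. The lower bound is proved only for admissible pairs, and we have not treated $E=3$. The analysis concerns population gradient flow from orthogonal initialization, and for constant $E$ our bound on the convergence time is quasi-polynomial. Finite samples, other initializations and joint training with a supervised loss remain open.

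## A Appendix

We use the following standard facts.

- **(F1)** A bounded gradient trajectory of a real analytic function converges (Łojasiewicz, 1984).
- **(F2)** A real analytic curve of symmetric matrices has analytic eigenvalues and analytic orthonormal eigenvectors (Kato, 1966, Chapter II).
- **(F3)** An $n\times n$ standard Gaussian matrix has norm at most $3\sqrt n$ with probability at least $1-2\exp(-n/2)$ (Vershynin, 2012, Corollary 5.35).
- **(F4)** For $0<\epsilon<1$, the $k$-dimensional subspaces of $\mathbb R^n$ have an $\epsilon$-net of size at most $(C_0/\epsilon)^{k(n-k)}$ in the metric $\|\Pi_V-\Pi_{\hat V}\|$. Here $C_0\ge1$ is absolute (Pajor, 1998).
- **(F5)** The Gram matrix of $l\le n$ independent $N(0,I_n)$ vectors equals $TT^\top$, where $T$ is lower triangular with independent entries, $t_{ii}^2\sim\chi^2_{n-i+1}$, and $t_{ji}\sim N(0,1)$ for $j>i$ (Muirhead, 1982, Theorem 3.2.14).

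### A.1 Proof of Lemma 5.1

Let $O_j=W_j(0)\cdots W_1(0)$ and $O_0=I$. The map $W_j\mapsto O_j^\top W_jO_{j-1}$ is an isometry of the parameter space that preserves $U^\top U$ and $\mathcal L$. We may thus assume $W_j(0)=I$. The covariance differences are supported on $\mathrm{col}(B)$, so every layer stays block diagonal, with the identity on $\mathrm{col}(B)^\perp$. From now on $W_j$ and $U$ denote the blocks on $\mathrm{col}(B)$. With $M=U^\top U$,

$$\dot W_j=-(W_L\cdots W_{j+1})^\top\,U\Phi(M)\,(W_{j-1}\cdots W_1)^\top .$$

This gives $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$, so $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ at all times. Setting $P=W_1^\top W_1$, we obtain $M=P^L$ and $\|W_j\|_F^2=\operatorname{tr}P$ for every $j$. The identity $W_1^\top\dot W_1=-M\Phi(M)$ gives (5.1).

Taking traces, $\frac{d}{dt}\operatorname{tr}P=-2f$. The trajectory is therefore bounded, exists for all time, and converges by (F1). Since $f$ is nonincreasing and $\int_0^\infty f\le n/2$, part (b) follows.

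Along the analytic branches from (F2), $\dot p_i=v_i^\top\dot Pv_i=-2\sum_ja_{ij}x_ix_j$. Hence $p_i\le1$, and $\dot p_i\ge-2\|\Phi(I)\|p_i$ keeps $p_i$ positive. Distinct branches meet at a discrete set of times, which proves (a).

Finally, $-\dot f=4\sum_j\|\dot W_j\|_F^2$. The penalty is homogeneous of degree four in each layer, so $\langle\dot W_j,W_j\rangle=-f$ and $\|\dot W_j\|_F^2\ge f^2/\operatorname{tr}P$. Also $\|\dot W_1\|_F\ge\|W_1^\top\dot W_1\|_F=\|\Phi(M)M\|_F$. This proves (c). ∎

### A.2 Proof of Lemma 5.3

By (F3), all $\|\Lambda_e\|\le\beta$ except with probability $2n\exp(-n/2)$. Put $\theta=5m/12\ge5/4$. It suffices to treat $V'\ne\mathbb R^n$, since otherwise we can shrink $V$ to a line and $V'$ to a hyperplane containing it. Fix dimensions $1\le k\le l\le n-1$ with $n-l\le\theta k$, and let $\nu=kl-k(k-1)/2$.

**One pair of subspaces.** Fix $V\subseteq V'$ of dimensions $k$ and $l$. Take an orthonormal basis of $V'$ that begins with a basis of $V$. In this basis, the compression of $G_{e+1}G_{e+1}^\top$ is the matrix $TT^\top$ of (F5). Consider its $\nu$ entries $(j,i)$ with $i\le k$ and $i\le j\le l$.

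Given the first $i-1$ columns of $T$, the entries in column $i$ are a translate of $(t_{ii}^2,t_{ii}t_{i+1,i},\dots,t_{ii}t_{li})$. At a point with first coordinate $u>0$, this vector has density at most

$$\frac{u^{q/2-1}\exp(-u/2)}{2^{q/2}\Gamma(q/2)}\;u^{-(l-i)/2},\qquad q=n-i+1\ge2,$$

where $\Gamma(\cdot)$ is the Gamma function. For $u\ge1$ this is at most the $\chi^2_q$ density, which is at most $1$. For $u\le1$ it is at most $1$ because the total power of $u$ is $(n-l-1)/2\ge0$. So the $\nu$ entries lie in any fixed cube of side $2\epsilon$ with probability at most $(2\epsilon)^\nu$. Revealing $G_1,G_2,\dots$ in order gives

$$\Pr\big[\|(\Pi_V\Lambda_e\Pi_{V'})_e\|_F\le\epsilon\big]\le(2\epsilon)^{m\nu}. \tag{A.1}$$

**All pairs.** Let $\epsilon'=\epsilon/(6n\beta)$. Take an $\epsilon'$-net of $l$-dimensional subspaces $\hat V'$, and inside each an $\epsilon'$-net of $k$-dimensional subspaces $\hat V$. Since

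$$k(l-k)+l(n-l)\le\theta k(2l-k)\le2\theta\nu=5m\nu/6,$$

there are at most $(C_0/\epsilon')^{5m\nu/6}$ pairs.

If $\hat V'$ is within $\epsilon'$ of $V'$, then $\Pi_{\hat V'}V$ has dimension $k$ and is within $\epsilon'$ of $V$. Hence some $\hat V\subseteq\hat V'$ is within $2\epsilon'$ of $V$. When all $\|\Lambda_e\|\le\beta$, passing to $(\hat V,\hat V')$ changes the norm in (A.1) by at most $3\epsilon'\beta\sqrt{mn}\le\epsilon/2$.

Choose $\epsilon=6^{-6}(6C_0n\beta)^{-5}$. The union bound over the net is then at most $3^{-m\nu}$. Moreover $\nu\ge l\ge n/(1+\theta)\ge n/m$, so this is at most $3^{-n}$. Summing over $(k,l)$ proves the lemma with $\gamma=\epsilon^2/4$. ∎

### A.3 Proof of Lemma 5.4

We measure the eigenvalues against a scale that shrinks with the penalty. Since $f\ge\gamma x_n^2>0$, we may define

$$s=\sqrt{\frac{f}{25\theta n\Gamma}},\qquad z_i=\frac{x_i}{s},\qquad \eta=\frac{\log\theta}{2\log R},\qquad H_\pm=\sum_iz_i^{\pm\eta}.$$

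Then $R^\eta=\theta^{1/2}$. The hypothesis reads $L\ge32\log N/(\eta\log\theta)$, which implies $1/L\le\eta/2$.

**Step 1: large eigenvalues force many small ones.** For $1\le k\le n$ let $l=\max\{k,n-\lfloor\theta k\rfloor\}$. Apply expansion to the spans of the first $k$ and the first $l$ eigenvectors. This gives $f\ge\gamma x_kx_l$, that is, $z_kz_l\le R$.

If $l=k$, then $z_k^\eta\le\theta^{1/4}$. Otherwise $\theta k<n$. Put $y_j=z_{n+1-j}^{-\eta}$, which is nonincreasing in $j$. Then

$$z_k^\eta\le\theta^{1/2}y_{\lfloor\theta k\rfloor+1}\le\theta^{-1/2}\int_{\theta(k-1)}^{\theta k}y_{\lceil u\rceil}\,du .$$

Summing over $k$ yields

$$H_+\le n\theta^{1/4}+\theta^{-1/2}H_- . \tag{A.2}$$

**Step 2: the potential.** Define

$$\Psi=\sum_i\left(\frac{z_i^{\eta+1/L}}{\eta+1/L}+\frac{z_i^{-\eta+1/L}}{\eta-1/L}\right).$$

This is symmetric in the eigenvalues, so it is analytic in $t$ and can be differentiated along the analytic branches. We claim that $\Psi<N/\eta$ at all times.

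Initially $\gamma\le f\le n\Gamma$, so $1\le z_i\le\sqrt R$ and $\Psi\le n(\theta+2)/\eta<N/\eta$. Whenever $\Psi\le N/\eta$, each $z_i\ge1$ satisfies $z_i^\eta\le3N/2$, and each $z_i\le1$ satisfies $z_i^{-\eta/2}\le N$. With $\tau=\theta^{1/16}$, the hypothesis on $L$ then gives

$$|\log z_i|\le\frac{2\log N}{\eta},\qquad \tau^{-1}\le z_i^{1/L}\le\tau . \tag{A.3}$$

**Step 3: the drift.** Suppose that $\Psi=N/\eta$ at some time. Let $h(z)=z^\eta-z^{-\eta}$ and $\rho=-\dot s/s$. By Lemma 5.1(c), $\rho\ge2Lf/\operatorname{tr}P>0$. Using Lemma 5.1(a), the identity $p_i=s^{1/L}z_i^{1/L}$, and $a_{ij}=a_{ji}$, we get

$$\dot\Psi=-Ls^{-1/L}\sum_{i,j}a_{ij}x_ix_j\big(h(z_i)+h(z_j)\big)+\rho\sum_iz_i^{1/L}h(z_i). \tag{A.4}$$

If $z_iz_j\ge1$, then $h(z_i)+h(z_j)\ge0$. If $z_iz_j<1$, then $x_ix_j<s^2$ and $-h(z_i)-h(z_j)\le z_i^{-\eta}+z_j^{-\eta}$. We also have $\sum_ja_{ij}\le\Gamma$, and $\operatorname{tr}P\le n\tau s^{1/L}$ by (A.3). The first term of (A.4) is therefore at most

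$$2L\Gamma s^{2-1/L}H_-=\frac{2Lf}{25\theta ns^{1/L}}H_-\le\frac{\rho\tau}{25\theta}H_- .$$

The second term is at most $\rho(\tau H_+-H_-/\tau)$. By (A.2),

$$\frac{\dot\Psi}{\rho\tau}\le n\theta^{1/4}+\Big(\frac1{25\theta}+\theta^{-1/2}-\theta^{-1/8}\Big)H_-\le n\theta^{1/4}-\frac{H_-}{25\theta}.$$

The last step uses $1-\theta^{-3/8}\ge2/25$ for $\theta\ge5/4$.

If $H_-\le25n\theta^{5/4}$, then (A.2) gives $H_+\le50n\theta^{5/4}$, and so

$$\Psi\le\tau(H_++2H_-)/\eta\le100n\theta^{21/16}/\eta<N/\eta,$$

a contradiction. Hence $H_->25n\theta^{5/4}$ and $\dot\Psi<0$. Thus $\Psi$ cannot reach $N/\eta$ from below, which proves the claim.

Now (A.3) holds at all times, so $x_1\le N^{2/\eta}s=R^{4\log N/\log\theta}s$. Lemma 5.1(b) gives $s\le(\Gamma t)^{-1/2}$. ∎

### A.4 Proof of Theorem 4.2

We build an instance with an isolated colluding subspace on which the penalty acts weakly. The flow shrinks the complement first, and we show that it then remains near this subspace forever.

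By admissibility, $m\ge4$ is even and $n=k+(k+1)m/2$. Set

$$\delta=(100m)^{-L},\qquad\zeta=\frac{\delta}{1000n^3},\qquad\epsilon=\zeta^{10}.$$

We use $1000Ln^3\le1/\zeta$ to absorb constants and powers of $n$ and $L$.

**Step 1: the instance.** View $\mathbb R^{n-k}$ as $m/2$ copies of $\mathbb R^{k+1}$. For $1\le i\le k$ let $\alpha_i=\sqrt{(k+1-i)/k}$ and $\beta_i=\sqrt{i/k}$. Let $K_{2j-1}$ and $K_{2j}$ map $\mathbb R^k$ into the $j$-th copy by

$$K_{2j-1}\mathbf e_i=\alpha_i\mathbf e_i,\qquad K_{2j}\mathbf e_i=\beta_i\mathbf e_{i+1}.$$

Let $Q_{2j-1}=0$, and let $Q_{2j}$ project onto copy $j+1$, counted cyclically. With $\omega=(n-k)/k\in[1,m]$,

$$\sum_eK_eK_e^\top=I,\qquad\sum_eK_e^\top K_e=\omega I,\qquad\sum_eQ_e=I,\qquad Q_eK_e=0. \tag{A.5}$$

For $F\in\mathbb R^{(n-k)\times k}$ let $\mathcal J(F)=(K_e^\top F+F^\top K_e)_e$. We claim that for all $F$ and all symmetric $k\times k$ matrices $H_e$,

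$$\|\mathcal J(F)\|_F\ge\frac{\|F\|_F}{n^3},\qquad\Big\|\sum_eK_eH_e\Big\|_F\ge\frac{\|(H_e)\|_F}{2n^3}. \tag{A.6}$$

Within one copy, the entries of $\mathcal J(F)$ are $\alpha_iF_{ij}+\alpha_jF_{ji}$ and $\beta_iF_{i+1,j}+\beta_jF_{j+1,i}$. Suppose they are all at most $1$ in absolute value. Then $|F_{ii}|,|F_{i+1,i}|\le\sqrt k$. For $i<j$, monotonicity of the weights gives

$$|F_{ij}|\le\sqrt k+|F_{ji}|,\qquad|F_{j+1,i}|\le\sqrt k+|F_{i+1,j}|.$$

Induction on $|a-b-\frac12|$ shows that $|F_{ab}|\le k^{3/2}$, which proves the first inequality. The domain of $\mathcal J$ and the space of symmetric tuples both have dimension $mk(k+1)/2$. So the adjoint $(H_e)\mapsto2\sum_eK_eH_e$ has the same least singular value, which proves the second.

Take $S=I$, $b=\sqrt D/(4E)$, and

$$\Delta_e^0=\begin{pmatrix}0&\delta K_e^\top\\ \delta K_e&Q_e\end{pmatrix},\qquad\overline{\Sigma_2^e}=b\Big(2E\,I+\sum_{j<e}\Delta_j^0\Big).$$

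Since $\|\Delta_e^0\|\le1+\delta$, these biases satisfy Assumption 3.1. We work on the event that all $\|G_e\|\le3\sqrt n$, which has the required probability by (F3). Rescaling time, we may divide the covariance differences by $b$. For a large enough $C$ in the theorem,

$$\|\Delta_e-\Delta_e^0\|\le9n/b\le\epsilon^{21},\qquad\|\Delta_e\|\le2 .$$

**Step 2: the noiseless trajectory.** Let $\Phi^0$ and $\bar P(t)$ be the map and trajectory for $(\Delta_e^0)$. By (A.5), $\bar P=\mathrm{diag}(p_+I_k,p_-I_{n-k})$. Writing $x_\pm=p_\pm^L$, we have $\Phi^0(\bar P^L)=\mathrm{diag}(\phi_+I,\phi_-I)$ and

$$\dot p_\pm=-2x_\pm\phi_\pm,\qquad\phi_+=\omega\delta^2x_-,\qquad\phi_-=\delta^2x_++x_- .$$

Since $\phi_+<\phi_-$, we have $p_+\ge p_-$ throughout. Since $\dot p_-\le-2x_-^2$, the value $x_-$ reaches $\epsilon$ at a time $t_0\le\epsilon^{-2}$.

The ratio $\dot p_+/\dot p_-=\omega\delta^2x_+/(\delta^2x_++x_-)$ is always at most $m$, and it is at most $m\delta$ while $x_-\ge\delta$. Therefore

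$$1-p_+\le m\delta+m\delta^{1/L}\le0.02 .$$

**Step 3: the noise is negligible until time $t_0$.** Let the symmetric matrix $\tilde P$ solve the noiseless equation (5.1) linearized around $\bar P$. Write $\bar p_i,\bar x_i,\bar\phi_i$ for the diagonal entries of $\bar P$, $\bar P^L$ and $\Phi^0(\bar P^L)$. The induced perturbation of $P^L$ is $\tilde M_{ij}=d_{ij}\tilde P_{ij}$, where $d_{ij}=\sum_{a=0}^{L-1}\bar p_i^{\,a}\bar p_j^{\,L-1-a}$, and

$$\frac{d}{dt}\tilde P_{ij}=-(\bar\phi_i+\bar\phi_j)\tilde M_{ij}-(\bar x_i+\bar x_j)\Phi^0(\tilde M)_{ij}.$$

Put $w_{ij}=d_{ij}/(\bar x_i+\bar x_j)$ and $\mathcal N=\sum_{i,j}w_{ij}\tilde P_{ij}^2$. Then

$$\tfrac12\dot{\mathcal N}=\tfrac12\sum_{i,j}\dot w_{ij}\tilde P_{ij}^2-\mathcal D-\langle\tilde M,\Phi^0(\tilde M)\rangle,\qquad\mathcal D=\sum_{i,j}\frac{\bar\phi_i+\bar\phi_j}{\bar x_i+\bar x_j}\tilde M_{ij}^2 .$$

Let $\tilde M_{++},\tilde M_{-+},\tilde M_{--}$ be the upper left, lower left and lower right blocks, with Frobenius norms $u_1,u_2,u_3$. Let $q=x_-/x_+\le1$. The formulas for $\phi_\pm$ give

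$$\mathcal D\ge\omega\delta^2q\,u_1^2+(2\delta^2+q)u_2^2+\delta^2u_3^2/q .$$

Block multiplication shows that $\operatorname{tr}(\tilde M\Delta_e^0\tilde M\Delta_e^0)$ equals

$$2\delta^2\langle K_e\tilde M_{++},\tilde M_{--}K_e\rangle+2\delta^2\operatorname{tr}\big((K_e^\top\tilde M_{-+})^2\big)+4\delta\langle Q_e\tilde M_{-+},\tilde M_{--}K_e\rangle+\|Q_e\tilde M_{--}Q_e\|_F^2 .$$

Sum over $e$, apply Cauchy–Schwarz with (A.5), and then use the AM–GM inequality:

$$-\langle\tilde M,\Phi^0(\tilde M)\rangle\le2\delta^2\sqrt\omega\,u_1u_3+2\delta^2u_2^2+4\delta u_2u_3\le\mathcal D+4\delta^2u_3^2/q .$$

Let $\ell_\pm=-\dot x_\pm/x_\pm$ and $d_-=Lp_-^{L-1}$, so that $\ell_-=2\phi_-d_-$. We have $u_3^2\le2x_-d_-\mathcal N$ and $\delta^2/q\le\phi_-/x_-$. Hence $4\delta^2u_3^2/q\le4\ell_-\mathcal N$. Each $d_{ij}$ is nonincreasing, so $\dot w_{ij}\le(\ell_++\ell_-)w_{ij}$. Altogether,

$$\dot{\mathcal N}\le(\ell_++9\ell_-)\mathcal N .$$

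Thus $\mathcal N$ grows by a factor of at most $\epsilon^{-10}$ on any subinterval of $[0,t_0]$. On that interval $\epsilon/2\le w_{ij}\le L/(2\epsilon)$. So the linearized flow increases Frobenius norms by a factor of at most $\sqrt L\,\epsilon^{-6}\le\epsilon^{-7}$.

The difference $P-\bar P$ solves the linearized equation with a forcing term. The right side of (5.1) is a sum of $2m$ products, each with $2L$ factors of $P$, and $\|P\|,\|\bar P\|\le1$. By Taylor's theorem the forcing has norm at most

$$8m\sqrt n\,\epsilon^{21}+16mL^2\|P-\bar P\|_F^2\le\epsilon^{-1}\big(\epsilon^{21}+\|P-\bar P\|_F^2\big).$$

Let $y(t)=\sup_{[0,t]}\|P-\bar P\|_F$. Duhamel's formula gives $y(t)\le\epsilon^{-10}(\epsilon^{21}+y(t)^2)$ for $t\le t_0$. Since $y$ is continuous and $y(0)=0$, it follows that $y(t_0)\le2\epsilon^{11}$.

At time $t_0$, therefore, $\|M-\bar P^L\|_F\le2L\epsilon^{11}$. The noiseless value of $f$ is at most $n\epsilon(2\delta^2+\epsilon)$. In the notation of Lemma 5.1, we conclude that

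$$p_k\ge0.97,\qquad x_{k+1}\le2\epsilon,\qquad p_{k+1}\le\frac1{100m},\qquad f\le n\epsilon\qquad\text{at }t=t_0. \tag{A.7}$$

The last three bounds persist for $t\ge t_0$ by monotonicity. Let $V$ be the span of the top $k$ eigenvectors. By the Davis–Kahan theorem, $V(t_0)$ is the column span of $\binom IF$ with $\|F\|_F=O(\epsilon^{11})<\zeta^2$.

**Step 4: the flow is trapped.** Consider the maximal interval starting at $t_0$ on which $p_k\ge1/2$ and $\|F\|_F\le\zeta^2$. We show that both inequalities stay strict, so the interval is infinite. All integrals below are over this interval.

Let $O=\binom IF(I+F^\top F)^{-1/2}$, an orthonormal basis of $V$. Then $\|O-\binom I0\|\le2\zeta^2$, and hence

$$\Big\|\Delta_eO-\binom{0}{\delta K_e}\Big\|\le5\zeta^2\le\zeta/\sqrt m .$$

Together with (A.5) and (A.6), this gives:

- (i) $\sum_e\|\Delta_ev\|^2\le2m\delta^2$ for unit $v\in V$;
- (ii) $\sum_e\|O^\top\Delta_ev\|^2\ge\delta^2/2$ for unit $v\perp V$;
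- (iii) $\|\sum_e\Delta_eOH_e\|_F\ge\zeta\|(H_e)\|_F$ for symmetric $H_e$.

Let $f_V=\sum_{i,j\le k}a_{ij}x_ix_j$. By Lemma 5.1(a), (i) and (ii),

$$\dot p_k\ge-2f_V-4m\delta^2x_kx_{k+1},\qquad\dot p_{k+1}\le-\delta^2x_kx_{k+1}. \tag{A.8}$$

The second inequality and (A.7) give $\int x_kx_{k+1}\le1/(100m\delta^2)\le\zeta^{-2}$. Since $x_k\ge2^{-L}\ge\zeta$ and $x_{k+1}\le2\epsilon$, we also get $\int x_{k+1}^2\le2\epsilon\zeta^{-3}$.

To bound $\int f_V$, take $H_e=O^\top M\Delta_eMO$. Then $\|(H_e)\|_F^2\ge x_k^2f_V$ and $\sum_e\Delta_eOH_e=\Phi(\Pi_VM)MO$. So (iii) gives

$$\zeta^2\sqrt{f_V}\le\|\Phi(M)M\|_F+\|\Phi(M-\Pi_VM)\|_F\le\|\Phi(M)M\|_F+x_{k+1}/\zeta .$$

By Lemma 5.1(c), $\int\|\Phi(M)M\|_F^2\le n\epsilon/4$. Therefore

$$\int f_V\le\tfrac12n\epsilon\zeta^{-4}+4\epsilon\zeta^{-9}\le5\zeta .$$

Integrating the first inequality in (A.8) yields $p_k\ge0.97-10\zeta-0.04>0.9$.

It remains to control $F$. We have $\|(O^\top\Delta_eO)_e\|_F^2\le f/x_k^2\le\zeta^7$. So the tuple $\mathcal R_e=\binom IF^{\!\top}\Delta_e\binom IF$ has norm at most $2\zeta^{7/2}$. Its noiseless part is $\delta\mathcal J(F)+(F^\top Q_eF)_e$, so (A.5) and (A.6) give

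$$\|(\mathcal R_e)\|_F\ge1000\zeta\|F\|_F-\|F\|_F^2-2n\epsilon^{21}.$$

If $\|F\|_F=\zeta^2$, the right side exceeds $\zeta^3>2\zeta^{7/2}$, a contradiction. Hence the interval is $[t_0,\infty)$.

**Step 5: the classifier.** We have shown that $x_k\ge0.9^L$ at all times. The eigenvalue $x_{k+1}$ is monotone and square integrable, so it tends to $0$. Thus $U_\infty$ has rank $r+k$, and $U_\infty X$ is an injective linear image of $(Z_1,O^\top Z_2)$, where $O$ now denotes the limiting basis. Since $f\to0$, the matrix $\Sigma'=O^\top\Sigma_2^eO$ does not depend on $e$.

Take $\mu_2^e=\lambda\mathbf e_1$ for all $e$. This choice does not affect the flow, and it makes the law of $(U_\infty X,Y)$ the same in all training environments. With $\mu'=\lambda O^\top\mathbf e_1$, the optimal training classifier is the sign of

$$\mu_1^\top\Sigma_1^{-1}Z_1+\mu'^\top\Sigma'^{-1}O^\top Z_2 .$$

Let $g_1=\mu_1^\top\Sigma_1^{-1}\mu_1$ and $g_2=\mu'^\top\Sigma'^{-1}\mu'\ge\lambda^2/(2\sqrt D+18n)$. In every test environment, $Y$ times this score is distributed as $N(g_1-g_2,\ g_1+g_2)$. For a sufficiently large deterministic $\lambda$, it is negative with probability at least $0.99$. ∎

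### A.5 Proof of Proposition 4.4

Each $G_eG_e^\top$ has a density on the symmetric matrices, so the tuple $(\Delta_e)$ has a density.

If $E=2$, then $\Delta_1$ is almost surely invertible. The solution of (5.1) stays diagonal in an eigenbasis of $\Delta_1$. The entry belonging to an eigenvalue $\lambda\ne0$ obeys $\dot p=-2\lambda^2p^{2L}$, so it tends to $0$.

If $E>n$, the resultant of the $n$ quadratic forms $v^\top\Delta_1v,\dots,v^\top\Delta_nv$ is a nonzero polynomial in their coefficients. Almost surely it does not vanish, and the forms have no common zero other than $v=0$. By Lemma 5.1(b), every vector in the range of $\lim_{t\to\infty}M(t)$ is a common zero. Hence $M(t)\to0$. ∎
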